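# The Critical Size of Cell Populations with Slow Global Coupling and Weak Noise Is Defined Only up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teramae found that globally pulse-coupled integrate-and-fire cells acquire a low-frequency state below a critical population size, and suggested that this holds whenever the firing rate increases with the mean field. We determine how far this is true in the limit of a slow mean field followed by weak noise, for a monostable rate equation with a bottleneck of arbitrary fixed shape. The Arrhenius exponent of the lifetime of low-frequency activity is derived from the cell dynamics for all sizes at once. It is positive on a finite set of sizes. A finite set occurs in this way if and only if it contains, with each $n$, every $N$ such that $2N\le n+\gcd(n,N)$. Hence a low-frequency state that is absent at size $m$ is absent at all sizes from $2m-1$ on, and the factor two cannot be lowered. Below this bound the state can vanish and return, for example exactly at the prime sizes. When the two frequencies are close, the same sets govern the second peak in the steady distribution of the smoothed mean field.

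---

A finite population can sustain collective states that its rate equation does not have. Examples are known for coupled bistable elements [1], phase oscillators [2], and autocatalytic reactions and recruitment [3,4]. The effect is usually summarized by a critical size, and for a lattice model such a size has been established rigorously [5]. Two studies show that the dependence on size can be less simple. Saito et al. [6] found reaction systems in which a double peak appears and then disappears as the size decreases. O'Keeffe [7] found pulse-coupled oscillators whose cluster states are indexed by the divisors of the size.

Our starting point is the model that Teramae [8] proposed for experiments on heart cells [9], in which small groups show both slow and fast beating while large groups only beat fast. Treating the spikes as Poisson events, he obtained a critical size below which a low-frequency state appears. He also stated that any coupling which makes the firing rate increase with the mean field should give qualitatively the same result. We ask which sets of sizes can actually carry the low-frequency state. For a slow mean field and weak noise we give a complete answer, without the Poisson approximation.

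With the input current scaled to one, the cells of Ref. [8] obey
$$dx_i=dt+\sqrt{2D}\,dB_i,\qquad x_i<1\qquad(i=1,\dots,N),\tag{1}$$
where the $B_i$ are independent Brownian motions. Between spikes the mean field decays as $\dot r=-\lambda r$. When $x_i$ reaches $1$ at time $t$, the cell spikes and
$$x_i\to f(r(t-)),\qquad r\to r(t-)+1/N.\tag{2}$$
Simultaneous spikes have probability zero. At fixed $r$ a cell fires with frequency $\omega(r)=1/(1-f(r))$, and the rate equation is
$$\dot r=-\lambda r+\omega(r).\tag{3}$$

In the approximation of Ref. [8], the slope of the steady density of $r$ has the sign of
$$2N[\omega(r)-\lambda r]-\omega'(r).\tag{4}$$
At a bottleneck of Eq. (3), that is, a local minimum of its right side, we have $\omega'=\lambda$. A population of fixed size therefore feels a bottleneck whose gap is of order $\lambda$. We keep the shape of such a bottleneck fixed as $\lambda\to0$.

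A *profile* is a continuous nondecreasing function $\gamma:\mathbb R\to[0,\infty)$ such that
$$g(y):=\gamma(y)-y>0\ \text{ for all }y,\qquad \gamma(y)\ge y^2\ \text{ for all large }y.$$
Given a profile and numbers $\Omega>1$ and $\sigma>0$, we set
$$y=r-1/\lambda,\qquad \omega(r)=\min\{1+\lambda\gamma(y),\,\Omega\},\qquad f=1-1/\omega,\qquad D=\sigma\lambda.\tag{5}$$
Then $f$ is nondecreasing, and $\omega-\lambda r=\min\{\lambda g(y),\Omega-\lambda r\}$. So Eq. (3) has a single, globally attracting steady state, with frequency $\Omega$. In the bottleneck $y=O(1)$ the frequency is $1+O(\lambda)$.

Two features of this setting deserve comment. First, the growth condition on $\gamma$ only makes the passage from the bottleneck to the fast state quick. It places no restriction on the bottleneck itself. Second, the reset in Eq. (2) uses the field before the cell's own pulse, as in Ref. [8], where $r(t)$ is a sum over strictly earlier spikes. This convention matters, as noted at the end.

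We now state the results. Call an initial state *admissible* if $0\le x_i<1$ for all $i$ and $y\ge-1$. Let $\tau$ be the first time at which $\lambda r\ge(1+\Omega)/2$. The longest half-life of low-frequency activity is
$$T_N=\inf\{t:\ \mathbb P(\tau>t)\le\tfrac12\text{ for every admissible initial state}\}.$$
With $\Gamma(y)=\int_0^y\gamma$, define an effective potential and its largest barrier by
$$\Phi_N(R)=\frac N2R^2-\sum_{k=0}^{N-1}\Gamma\Big(R-\frac12+\frac kN\Big),\qquad E_N=\sup_{a\le b}\,[\Phi_N(b)-\Phi_N(a)].\tag{6}$$

**Theorem 1.** *For every profile and every $\Omega>1$,*
$$\lim_{\sigma\to0}\ \limsup_{\lambda\to0}\ \sup_{N\ge1}\ \big|\sigma\ln(1+\lambda T_N)-E_N\big|=0 .$$

We say that size $N$ has a *slow state* if $E_N>0$, and we write $S(\gamma)$ for the set of such sizes. Since $\Phi_N'(y+\frac12)=\frac12-\sum_kg(y+k/N)$,
$$N\in S(\gamma)\iff \sum_{k=0}^{N-1}g\Big(y+\frac kN\Big)<\frac12\ \text{ for some }y.\tag{7}$$
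If $g$ equals its minimum $c$ on an interval of length one, this says $N<1/(2c)$, in agreement with Eq. (4). For other shapes the answer is arithmetic. Write
$$N\preceq n\quad\text{if}\quad 2N\le n+\gcd(n,N).$$

**Theorem 2.** *A set $S$ of positive integers equals $S(\gamma)$ for some profile if and only if it is finite and*
$$n\in S,\ N\preceq n\ \Longrightarrow\ N\in S.\tag{8}$$
*The profile can be taken smooth and strictly increasing. For every profile, $N\preceq n$ implies $E_N/N\ge E_n/n$.*

**Corollary.** *Let $q(m)$ be the least positive integer not dividing $m$. If size $m$ has no slow state, then no size above $2m-q(m)$ has one. For every $m\ge2$ there is a profile for which $m$ is the first size without a slow state and $2m-q(m)$ is the last size with one.*

For example, a slow state at size 100 forces slow states at sizes $1,\dots,50$, 52 and 60, and at no other size. Four cells can have a slow state when three do not. For any $m$, the sizes with a slow state can be $1,\dots,m$ together with the primes up to $2m$.

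By Theorem 1, each such pattern is realized by a single choice of $f$, $\lambda$ and $D$, with any frequency ratio $\Omega$. The half-lives at the sizes in $S$ can be made to exceed those at all other sizes by any prescribed factor. Equation (4) cannot produce these patterns, because it increases with $N$ throughout the bottleneck.

Reference [8] defines the transition by the peaks of a steady distribution, and there is a corresponding statement here. A bar denotes the average over cells. We use the smoothed mean field
$$R=y+\bar x-\tfrac12,$$
in which $\bar x$ cancels the sawtooth motion of $y$ within a firing cycle. Let $\gamma_K=\min(\gamma,K)$, and let $\Phi_N^K$ be the potential (6) built from $\gamma_K$. Replacing $\gamma$ by $\gamma_K$ amounts to taking $\Omega=1+\lambda K$.

**Theorem 3.** *Fix a profile, a sufficiently large $K$, and $N$, and let $\Omega=1+\lambda K$. Start from an admissible state with $y\le1$, and sample $R$ at a uniform time in $[0,t_\lambda]$, where $\lambda t_\lambda\to\infty$. As $\lambda\to0$, the law of the sample converges weakly to a density $P_{N,\sigma}$, and*
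$$\lim_{\sigma\to0}\,[-\sigma\ln P_{N,\sigma}(R)]=\Phi_N^K(R)-\min\Phi_N^K .$$
*If $N\notin S(\gamma)$, this function is nonincreasing for $R<K$ and increasing for $R>K$. If $N\in S(\gamma)$, it has a second well, of depth $E_N$, to the left of the well at $K$.*

The proofs take three steps. We derive an evolution equation for the slow variables, then estimate its escape time and steady distribution, and finally study the dependence on $N$.

For the first step, let $Z_i(t)$ count the spikes of cell $i$ in $(0,t]$, and put
$$z_i=y-\tfrac12+x_i+Z_i-\bar Z .$$
Then $\bar z=R$ and $z_i-z_j\equiv x_i-x_j \pmod 1$. Equations (1) and (2) give exactly
$$dz_i=f(r(t-))\,dZ_i-\lambda y\,dt+\sqrt{2D}\,dB_i .\tag{9}$$
We use the slow time $s=\lambda t$ and the Brownian motions $W_i(s)=\sqrt\lambda\,B_i(s/\lambda)$. With braces denoting fractional parts, define
$$Y_i(z)=\bar z-\frac12+\frac1N\sum_j\{z_i-z_j\}=z_i-\frac12-\frac1N\sum_j\lfloor z_i-z_j\rfloor .\tag{10}$$
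The hyperplanes $z_i-z_j\in\mathbb Z$ with $i\ne j$ will be called *walls*.

**Lemma 1.** *Fix $N,\sigma,K$ and let $\Omega=1+\lambda K$. Suppose that $z(0)\to z^0$ and $\liminf\min_ix_i(0)\ge0$ as $\lambda\to0$. Then $z(s/\lambda)$ converges in law, uniformly on bounded intervals, to the solution of*
$$dz_i=[\gamma_K(Y_i(z))-\bar z]\,ds+\sqrt{2\sigma}\,dW_i,\qquad z(0)=z^0.\tag{11}$$

*Proof.* The drift in Eq. (11) is a bounded measurable function plus a linear one. By Girsanov's theorem [10], the solution exists and is unique in law.

Fix a bounded interval of $s$. All reset values are nonnegative, so
$$x_i(t)\ge\min(x_i(0),0)+\inf_{t'\le t}\Big(t-t'+\sqrt{2\sigma}\,[W_i(\lambda t)-W_i(\lambda t')]\Big).\tag{12}$$
The infimum tends to zero uniformly, by the uniform continuity of $W_i$. Hence
$$-o(1)\le x_i<1,\qquad |y-\bar z|\le\tfrac12+o(1).\tag{13}$$
Integrating Eqs. (1) and (2) gives $\int_0^t(1-f)\,dZ_i=t+O(1)$. As $0\le f\le\lambda K$, we get $\lambda Z_i(s/\lambda)\to s$ uniformly.

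Equation (9) and Gronwall's inequality now show that $z$ stays bounded. They also bound the increments of $z(s/\lambda)-\sqrt{2\sigma}W(s)$ by $C|s-s'|+o(1)$, with $C$ controlled by $\sup|W|$. So the laws of $(z,W)$ are tight. In any subsequential limit, $z-\sqrt{2\sigma}W$ is Lipschitz and $W$ is a Brownian motion for the joint filtration. By the occupation time formula [10], the limit spends zero time on the walls. By Skorokhod's representation we may assume that the convergence is almost sure.

Take a compact interval of $s$ on which the limit avoids the walls. At a spike of cell $i$ we have $x_j\equiv z_j-z_i\pmod1$. For small $\lambda$, Eq. (13) then forces $x_j=\{z_j-z_i\}$ for $j\ne i$. Thus, just before the spike,
$$y=\bar z+\frac12-\frac1N\Big(1+\sum_{j\ne i}\{z_j-z_i\}\Big)=Y_i(z).$$
Finitely many such intervals cover all but an arbitrarily small amount of time, and $f=\lambda\gamma_K(y)+O(\lambda^2)$. Therefore $\int f\,dZ_i\to\int\gamma_K(Y_i(z))\,ds$.

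Finally, modulo 1 we have $x_i(t)\equiv t+x_i(0)+\sqrt{2D}B_i+\int f\,dZ_i$. The last two terms change by $o(1)$ in a unit of time $t$. With Eq. (13), this shows that the average of $x_i$ over each unit of time is $\frac12+o(1)$. Hence $\int\lambda y\,dt\to\int\bar z\,ds$, and the limit solves Eq. (11). ∎

Equation (11) is invariant under translation by the lattice $\Lambda=\{(k_i-\bar k)_i:k\in\mathbb Z^N\}$. We regard it as a diffusion on the cylinder $\mathcal C=\mathbb R^N/\Lambda$, whose sections $\bar z=\text{const}$ are compact. The state $(x,y)$ determines $z$ as a point of $\mathcal C$. Conversely, every point with $\bar z\ge-\frac12$ comes from an admissible state, namely $x_i=\{z_i\}$ and $y=\bar z+\frac12-\bar x$.

Although its drift jumps at the walls, this diffusion is a gradient system. Off the walls, define
$$U(z)=\frac N2\bar z^2-\sum_i\Gamma(Y_i(z)).$$
Call $z$ *synchronous* if all differences $z_i-z_j$ are integers. The next lemma holds equally for $\gamma_K$.

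**Lemma 2.** *The function $U$ extends to a locally Lipschitz function on $\mathcal C$, and $-\partial_iU=\gamma(Y_i)-\bar z$ off the walls. At synchronous points, $U(z)=\Phi_N(\bar z)$. Every point is joined to a synchronous point by a polygonal path on which $\bar z$ is constant and $U$ is nonincreasing. In particular, $\Phi_N(R)=\min_{\bar z=R}U$.*

*Proof.* By Eq. (10), $\partial Y_i/\partial z_j=\delta_{ij}$ off the walls, which gives the gradient.

Reflection in a wall is a transposition followed by a translation in $\Lambda$, so it preserves $U$. These reflections generate the affine symmetric group, which has the fundamental domain
$$\Delta=\{z_1\le\dots\le z_N\le z_1+1\}.$$
Inside $\Delta$ we have $Y_k=z_k+\frac12-\frac kN$. So $U$ is $C^1$ up to the boundary of $\Delta$, and its extension by reflections is locally Lipschitz.

The section $\bar z=R$ of $\Delta$ is a simplex whose vertices are its synchronous points. At the $j$th vertex, $1\le j\le N$, the first $j$ coordinates equal $R-1+j/N$ and the others equal $R+j/N$. The numbers $z_k+\frac12-\frac kN$ are then a rearrangement of $R-\frac12+\frac kN$, $0\le k<N$. Thus $U=\Phi_N(R)$ at every vertex.

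Since $\gamma$ is nondecreasing, $U$ is concave on this simplex. From a point inside a face, a concave function is nonincreasing in at least one of the two directions of any line in that face. Follow that direction to a smaller face, and repeat until a vertex is reached. ∎

This lemma explains the sum in Eq. (7). Weak noise favours synchrony, and the cells in a synchronous volley see the $N$ field values $y,\ y+1/N,\ \dots,\ y+(N-1)/N$.

For the second step, choose $\ell\ge1$ such that $g(y)\ge1$ for $y\ge\ell$. We have $\Phi_N'(R)\le NR$ for all $R$, and $\Phi_N'(R)<0$ for $R\ge\ell+\frac12$. So the supremum $E=E_N$ is attained at some $0\le a\le b\le\ell+1$. Take any $L$ with
$$L>\ell+3,\qquad (L-2)^2>15(E+1),$$
and put $K=\gamma(L+2)$. Replacing $\gamma$ by $\gamma_K$ then changes nothing where $\bar z\le L+\frac32$.

We use the following standard fact [11]. Let $d\nu=e^{-U/\sigma}dz$, and let $A\subset\mathcal C$ be the slab in which $\bar z$ ranges over a bounded open interval. The diffusion (11), killed on leaving $A$, has a symmetric semigroup on $L^2(A,\nu)$. Its Dirichlet form is $\sigma\int|\nabla h|^2d\nu$, with domain $H_0^1(A)$. The path estimate below is the method of Holley, Kusuoka and Stroock [12].

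**Lemma 3.** *Fix $N$ and $0<\varepsilon<1$. For the diffusion (11) the following hold as $\sigma\to0$.*

*(i) The probability that $\bar z$ reaches $L$ by time $e^{(E+\varepsilon)/\sigma}$ tends to one, uniformly over $-2\le\bar z(0)<L$.*

*(ii) If $E>\varepsilon$ and $\sigma$ is small, there is a starting point with $\bar z\ge-\frac12$ from which $\bar z<\ell+1$ up to time $e^{(E-\varepsilon)/\sigma}$ with probability at least $\frac34$.*

*Proof.* Put $\delta=\varepsilon/3$. The constants $c,C$ below do not depend on $\sigma$.

(i) Let $A=\{|\bar z|<L\}$ and $z\in\bar A$. Follow the path of Lemma 2 from $z$, and then move in the direction $(1,\dots,1)$ until $\bar z=L+1$. This gives a polygonal path $\eta:[0,1]\to\mathcal C$ on which $U\le U(z)+E$.

For $w$ in a sufficiently small ball about zero, $\eta(1)+w$ lies outside $A$ and
$$U(\eta(\theta)+w)\le U(z+w)+E+2\delta\qquad(0\le\theta\le1).$$
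For smooth $h$ supported in $A$ we therefore have $h(z+w)^2\le C\int_0^1|\nabla h(\eta(\theta)+w)|^2d\theta$. Multiply by $e^{-U(z+w)/\sigma}$, integrate over $w$, and cover $\bar A$ by finitely many of the balls. The result is
$$\int h^2d\nu\le Ce^{(E+2\delta)/\sigma}\int|\nabla h|^2d\nu .$$
So the killed semigroup decays in $L^2(\nu)$ at a rate $\mu\ge c\sigma e^{-(E+2\delta)/\sigma}$.

Let $p_s(z)$ be the probability of staying in $A$ up to time $s$. Since $U$ is bounded on $A$, we have $\|p_s\|_{L^2(dz)}\le e^{C/\sigma-\mu s}$. Over one unit of time in $A$, the Girsanov density relative to $z+\sqrt{2\sigma}W$ has $L^2$ norm at most $e^{C/\sigma}$. Also, $z+\sqrt{2\sigma}W(1)$ has density at most $C\sigma^{-N/2}$ on $\mathcal C$. The Markov property and the Cauchy–Schwarz inequality give
$$\sup_zp_{s+1}(z)\le e^{C/\sigma-\mu s}.$$
This tends to zero when $s+1=e^{(E+\varepsilon)/\sigma}$.

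It remains to exclude an exit at $-L$. Since $\gamma\ge0$,
$$\bar z(s)\ge-2+\sqrt{2\sigma}\int_0^se^{-(s-s')}d\bar W(s').$$
Apply the Gaussian maximal inequality on each unit interval. The probability of reaching $-L$ by time $s$ is then at most $(s+1)e^{-(L-2)^2/(15\sigma)}$. This tends to zero by the choice of $L$.

(ii) Now let $A=\{-L<\bar z<b\}$, and let $\pi$ be $\nu$ normalized on $A$. Maximality of the barrier gives $\Phi_N(a)\le\Phi_N(0)$. Hence
$$\Phi_N(R)\ge\Phi_N(a)+R^2/2\qquad(R\le0).\tag{14}$$
In particular, $\Phi_N\ge\Phi_N(a)+E$ at both ends of $A$.

By Lemma 2 and continuity, $\liminf_{\sigma\to0}\sigma\ln\nu(A)\ge-\Phi_N(a)$. Choose a smooth function $h$ of $\bar z$, compactly supported in $A$, with $0\le h\le1$ and $h=1$ except where $\Phi_N(\bar z)\ge\Phi_N(a)+E-\delta$. Let $\mathcal P_s$ be the killed semigroup. By positivity and the spectral theorem, the survival probability from $\pi$ is at least
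$$\int h\,\mathcal P_sh\,d\pi\ \ge\ \int h^2d\pi-s\sigma\int|\nabla h|^2d\pi\ \ge\ 1-C(1+s)e^{-(E-2\delta)/\sigma}.$$
This tends to one at $s=e^{(E-\varepsilon)/\sigma}$. Equation (14) also gives $\pi(\bar z<-\frac12)\to0$, so the required starting point exists. ∎

The next lemma concerns the original cells, with $\Omega$ fixed. It handles both the large sizes and the motion beyond the bottleneck.

**Lemma 4.** *There are constants $N_0,y_1,s_1$, depending only on $\gamma$ and $\Omega$, such that for $\lambda\le1$*
$$\mathbb P(\lambda\tau>s_1)\le2\sigma s_1$$
*in each of two cases: (a) $N\ge N_0$ and the initial state is admissible; (b) $y(0)\ge y_1$ and $\bar x(0)\ge-1$.*

*Proof.* Extend $\omega$ to all real arguments by Eq. (5), and put
$$H=\bar x-1+\int_{1/\lambda}^r\frac{du}{\omega(u-1/N)} .$$
Since $\omega\ge1$, we have $H\le y_+:=\max(y,0)$.

A spike lowers $\bar x$ by $1/[N\omega(r(t-))]$. By monotonicity it raises the integral by at least as much, so $H$ has no negative jumps. Between spikes, in slow time,
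$$dH=\frac{\omega(r-1/N)-\lambda r}{\lambda\,\omega(r-1/N)}\,ds+dM,\qquad M=\sqrt{2\sigma}\,\bar W .$$
Before $\tau$, the numerator is at least $\min\{\lambda[\gamma(y-1/N)-y],\ (\Omega-1)/2\}$.

Let $g_*=\min g>0$ and take $N_0\ge2/g_*$. For $N\ge N_0$ we have $\gamma(y-1/N)-y\ge g_*/2$. There is also $y_0\ge1$ such that $\gamma(y-1)-y\ge(1+y^2)/2$ for $y\ge y_0$. So for some $c>0$ the drift of $H$ before $\tau$ is at least
$$c\min\{1+H_+^2,\ 1/\lambda\}\qquad\text{whenever }N\ge N_0\text{ or }H\ge y_0 .\tag{15}$$

Set $y_1=\Omega(y_0+4)$ and $s_1=(\Omega+8)/c$. Then $H(0)\ge-2$ in case (a), and $H(0)\ge y_0+2$ in case (b). By Kolmogorov's inequality, $|M|\le1$ on $[0,s_1]$ except with probability at most $2\sigma s_1$.

On that event put $X=H-M$. It is nondecreasing as long as the bound (15) applies. In case (b) this keeps $H\ge y_0+1$, so in both cases the bound applies up to $\min(\lambda\tau,s_1)$. Before $\tau$ we have $X\le\Omega/\lambda+1$. Therefore
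$$\min(\lambda\tau,s_1)\le\frac1c\int_{-2}^{\Omega/\lambda+1}\Big[\frac1{1+(X-1)_+^2}+\lambda\Big]dX<s_1 .\qquad∎$$

*Proof of Theorem 1.* For $N\ge N_0$, Eq. (7) gives $E_N=0$, and Lemma 4(a) gives $\lambda T_N\le s_1$ for small $\sigma$. Only finitely many sizes remain, so fix $N$.

Choose $L$ as above, with also $L\ge y_1+2$. For small $\lambda$, the systems with $\gamma$ and $\gamma_K$ coincide until $y$ exceeds $L+2$. By Eq. (13), on any fixed interval of slow time we have $\bar x\ge-\frac12$ with probability tending to one. On that event $R-\frac12\le y\le R+1$. The two systems then agree up to and including the first time that $R>L-1$.

For the upper bound, consider the admissible states with $R(0)\le L-1$. They give a bounded set of values $z(0)$, all with $\bar z(0)\ge-\frac32$. Lemma 1 applies to every convergent sequence of them, and exceeding $L-1$ is an open condition on paths. Take $\sigma$ small and then $\lambda$ small. By Lemma 3(i), $R$ exceeds $L-1$ by slow time $e^{(E+\varepsilon)/\sigma}$ with probability at least $0.9$, uniformly over these states.

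At that moment we apply the strong Markov property and Lemma 4(b). If $R(0)>L-1$, that lemma applies at once. Hence
$$\lambda T_N\le e^{(E+\varepsilon)/\sigma}+s_1.$$

For the lower bound we may assume $E>\varepsilon$. Represent the starting point of Lemma 3(ii) by an admissible state. By Lemma 1, for small $\lambda$ we have $R<L-1$ and $y\le L$ up to slow time $e^{(E-\varepsilon)/\sigma}$, with probability greater than $\frac12$. Hence $\lambda T_N\ge e^{(E-\varepsilon)/\sigma}$. ∎

*Proof of Theorem 3.* By Eq. (12), the negative part of $x_i(t)$ is stochastically bounded by an exponential variable of mean $D$, for every $t$.

Consider $Q_\kappa=y+\kappa\bar x$ for $\kappa=1$ and $\kappa=\Omega$. Its jumps equal $(1-\kappa/\omega)/N$. They are nonnegative for $\kappa=1$ and nonpositive for $\kappa=\Omega$. Between spikes,
$$dQ_\kappa=\Big[\frac{\kappa-1}\lambda-Q_\kappa+\kappa\bar x\Big]ds+\kappa\sqrt{2\sigma}\,d\bar W .$$
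Variation of constants bounds the means of $(-Q_1)_+$ and $(Q_\Omega)_+$, uniformly in time and in $\lambda\le1$. So the mean of $|y|$ is bounded, and the time-averaged laws of the state are tight. Their limit points are supported on $0\le x_i\le1$.

A time shift by $s/\lambda$ changes the time-averaged law by at most $s/(\lambda t_\lambda)$ in total variation. By Lemma 1, the image in $\mathcal C$ of any limit point is therefore invariant for Eq. (11). The transition probabilities of that equation are equivalent to Lebesgue measure, so it has at most one invariant probability. By Lemma 2 this is the normalized measure $e^{-U/\sigma}dz$ built from $\gamma_K$, which is finite because $\Phi_N^K$ grows quadratically. We take $P_{N,\sigma}$ to be its marginal in $\bar z$. Laplace's method on each compact section gives the stated limit.

Finally, let $K\ge\gamma(\ell+1)$. Then $\Phi_N^K=\Phi_N$ for $R\le\ell+\frac12$. For $\ell+\frac12\le R<K$, every value $\gamma_K(R-\frac12+\frac kN)$ exceeds $R$, so $\Phi_N^K$ decreases there. For $R>K$ it increases. This proves the last two assertions. ∎

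The third step concerns only the sums in Eq. (7).

*Proof of Theorem 2.* We first show that the conditions are necessary. The set $S(\gamma)$ is finite because the sum in Eq. (7) is at least $Ng_*$.

Given $n$ and $N$, put $d=\gcd(n,N)$ and $J=nN/d$. Define
$$A_N(y)=\frac1N\sum_{k=0}^{N-1}\gamma\Big(y+\frac kN\Big),\qquad w_j=y+1-\frac1n-\frac jJ\quad(0\le j<J).$$
We average $\gamma$ over the points $w_j$ in two ways.

Split them first into $n$ consecutive groups of $J/n$ points. The largest points of the groups are $y+k/n$, $0\le k<n$. By monotonicity, the average is at most $A_n(y)$.

Split them next according to the residue $i$ of $j$ modulo $J/N$. Each class is a progression $y+h_i+k/N$, $0\le k<N$, where
$$h_i=\frac1N-\frac1n-\frac iJ\quad(0\le i<J/N),\qquad \frac NJ\sum_ih_i=\frac{n+d-2N}{2nN}.$$
Thus $\frac NJ\sum_iA_N(y+h_i)\le A_n(y)$. Since $\Phi_N'(R)/N=R-A_N(R-\frac12)$, we obtain
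$$\frac NJ\sum_i\frac{\Phi_N'(R+h_i)}N\ \ge\ \frac{\Phi_n'(R)}n+\frac{n+d-2N}{2nN}.\tag{16}$$
If $N\preceq n$, the last term is nonnegative. Integrating over any interval $[a,b]$ and taking the supremum gives $E_N/N\ge E_n/n$. This implies Eq. (8).

For the converse, let $S$ be finite and satisfy Eq. (8). We build one staircase for each $n\in S$. Mark the points $p=4n+k/n$, $0\le k<n$, and give each the value $p+c_n$, where
$$c_n=\frac1{2n}-\frac1{4n^2}.$$
Let $\gamma^*(y)$ be the value of the least marked point $p\ge y$. If there is no such point, let $\gamma^*(y)=1+y_+^2$. This function is positive and nondecreasing, and $\gamma^*(y)>y$.

Outside the intervals
$$I_n=\big(4n-\tfrac12,\ 4n+1-\tfrac1n\big]\qquad(n\in S)$$
we have $\gamma^*(y)-y\ge\frac12$. On $I_n$ we have
$$\gamma^*(y)\ge\lceil ny\rceil/n+c_n .\tag{17}$$

Take a smooth probability density $\rho$ supported in $[0,1]$, and $\epsilon>0$ with $\epsilon<1/(8n^2)$ for all $n\in S$. Put
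$$\gamma(y)=\int\gamma^*(y+\epsilon u)\rho(u)\,du+\frac{\epsilon}{1+e^{-y}} .$$
This is a smooth, strictly increasing profile, and $\gamma^*(y)\le\gamma(y)\le\gamma^*(y+\epsilon)+\epsilon$.

For $N=n\in S$ and $y=4n-\epsilon$, the sum in Eq. (7) is at most $n(c_n+2\epsilon)<\frac12$. So $S\subset S(\gamma)$.

Now suppose that the sum in Eq. (7) is below $\frac12$ for some $N$ and $y$. Every term is then below $\frac12$. The intervals $I_n$ are more than one unit apart, so all the points $y+k/N$ lie in a single $I_n$.

Let $d=\gcd(n,N)$. Modulo 1, the numbers $u_k=ny+nk/N$ run $d$ times through a coset of $(d/N)\mathbb Z$. Hence
$$\sum_{k=0}^{N-1}\big(\lceil u_k\rceil-u_k\big)\ge d\sum_{j=0}^{N/d-1}\frac{jd}N=\frac{N-d}2 .$$
With Eq. (17) this gives
$$\frac12>\frac{N-d}{2n}+Nc_n=\frac{2N-d}{2n}-\frac N{4n^2}.\tag{18}$$
As $c_n\ge1/(4n)$, we must have $N<2n$. Equation (18) then yields $2N-d<n+N/(2n)<n+1$. So $N\preceq n$, and $N\in S$ by Eq. (8). ∎

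*Proof of the Corollary and the examples.* Put $j=2m-n$. Then $\gcd(m,n)=\gcd(m,j)$, so $m\preceq n$ holds exactly when $j\le0$ or $j$ divides $m$. The largest $n$ for which it fails is $2m-q(m)$. This proves the bound.

If $N\preceq n$ and $N\ne n$, then $N<n$ and $\gcd(n,N)\le n-N$. Hence $N\le2n/3$. Two such steps end below $n/2$, so the relation $\preceq$ is transitive. For $n=2m-q(m)\ge m-1$, the set
$$\{1,\dots,m-1\}\cup\{N:N\preceq n\}$$
therefore satisfies Eq. (8). It omits $m$ and its largest element is $n$, which proves sharpness.

The first two examples are the sets $\{N:N\preceq100\}$ and $\{N:N\preceq4\}$. For the third, if $p\le2m$ is prime, $N\preceq p$ and $N\neq p$, then $2N\le p+1$, so $N\le m$. ∎

To summarize, with a slow mean field the cells obey a gradient diffusion, and with weak noise their escape from low-frequency activity is controlled by synchronous volleys. A volley of $N$ cells samples the reset function on a grid of spacing $1/N$. Monotonicity lets one grid be compared with another, and this locates the disappearance of the slow state within a factor of two. The staircase examples show that, in this regime, monotonicity and monostability restrict the finite set of sizes only through Eq. (8).

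We close with the scope of these results and their relation to earlier work. The limits are taken in the order $\lambda\to0$, then $D/\lambda\to0$, with the shape of the bottleneck fixed. Nothing is asserted about the exponential reset function or the parameter values simulated in Ref. [8]. The half-life is the longest over admissible initial states. The statement on steady distributions concerns the smoothed field and frequencies that differ by $O(\lambda)$. If the reset included the cell's own pulse, $\gamma(y)$ would be replaced by $\gamma(y+1/N)$. The sum in Eq. (7) would then exceed one, and no size would have a slow state.

Averaging over the fast phase of pulse-coupled oscillators is classical [13]. Monotonicity of Riemann sums in the number of nodes has been studied under convexity assumptions [14], whereas Eq. (16) assumes only monotonicity and allows the grid to shift. The closest earlier example of re-entrance is that of Saito et al. [6], who also suggested that mixing reaction orders could give several transitions. There the effect comes from reactions that need a minimum number of molecules. Here the cells interact through one scalar mean field, and the possible sets of sizes are determined exactly.
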